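\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,hyperref}

\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cH}{\mathcal H}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cN}{\mathcal N}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\sC}{\mathscr C}
\newcommand{\sW}{\mathsf W}
\newcommand{\bM}{\mathbf M}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\ef}{\epsilon^{\mathrm{full}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Optimal Nash Approximation Rates for Stochastic Graphon Games with Jumps, with and without Concavity in the State}
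\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how well a graphon equilibrium approximates a Nash equilibrium of an $n$-player network game with jumps. We consider compact action sets, data with moments of all orders, networks built from piecewise Lipschitz graphons, and rewards that depend on the neighbors through Hilbert-valued averages. For controlled drift, volatility and jumps, we find the optimal worst-case error at every level of smoothness between Lipschitz and $C^{2,1}$, randomizing the players' labels where needed. For $C^{2,1}$ data, and under a quadratic growth condition on the limiting control problems, the error is $O(n^{-2})$ against distributed deviations and $O(n^{-1})$ against fully informed ones.

We then prove the same two optimal rates without the growth condition, for additive noise and drift control with quadratic cost. This needs a large enough action set, Lipschitz limiting coefficients with Lipschitz gradients, and bounded initial states with bounded densities. It holds in every dimension and on every horizon, with no concavity in the state, no monotonicity and no ellipticity. The proof rests on a transport inequality for nearly optimal controls whose constant does not depend on the noise. Finally, we show that Wasserstein--Lipschitz rewards alone do not give the rate $n^{-1/2}$ stated by Amini, Cao and Sulem.
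\end{abstract}

\section{Introduction}

Mean field games were introduced by Lasry and Lions \cite{LL} and by Huang, Malham\'e and Caines \cite{HMC}. One of their basic uses is to produce strategies from which no player in a large finite game can gain much by deviating. The usual proof bounds this gain by a strong propagation of chaos estimate. It gives an error of order $n^{-1/2}$, or a larger, dimension-dependent one for Wasserstein--Lipschitz costs \cite{CD}. See \cite{BCD} for controlled jumps and \cite{DT} for approximations that are uniform in the initial state.

Graphons \cite{Lov} extend this approach to heterogeneous networks. Graphon particle systems are studied in \cite{BCW}, and approximate equilibria are constructed in \cite{CH,LS} and more recently in \cite{Dj,ACD}. The work closest to ours is that of Amini, Cao and Sulem \cite{ACS}, whose model we use. There the players control the drift, the volatility and the jumps, and they interact through the drift, the volatility and the rewards. Deviations are distributed: a player observes only her own noise. For piecewise Lipschitz graphons and initial moments of order $2+\varkappa$, \cite[Theorem 6.4]{ACS} states the error $O(n^{-1/2}+n^{-\varkappa/(2+\varkappa)})$ in dimension one, and slower rates in dimension four and above.

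Faster rates are known for exchangeable games. Kolokoltsov, Li and Yang \cite{KLY} and Kolokoltsov, Troeva and Yang \cite{KTY} obtain $O(n^{-1})$ for smooth Markovian models, and Huang and Yang \cite{HY} obtain it for linear-quadratic games. Weak propagation of chaos at rate $n^{-1}$ is developed in \cite{CST}; see also \cite{AL}.

In this paper we first determine the optimal rates for the dynamics of \cite{ACS}. We assume compact actions and moments of all orders. We take rewards of the form $F(t,x,a,\int\varphi(t,x,a,y)\,m(dy))$, with $\varphi$ Hilbert-valued. The data have smoothness $s\in[1,3]$, where $s=1,2,3$ mean Lipschitz, $C^{1,1}$ and $C^{2,1}$. For the piecewise Lipschitz networks and the labels of Corollary~\ref{cor:rates}, the largest gain of any player is $O(n^{-\theta})$, with $\theta$ as follows.
\begin{equation}\label{table}
\begin{array}{ll|cc}
\text{limiting control problem}&\text{deviations}&1\le s\le2&2\le s\le3\\ \hline
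\text{arbitrary}&\text{distributed}&s/2&1\\
\text{arbitrary}&\text{fully informed}&1/2&1/2\\
\text{quadratic growth}&\text{distributed}&s/2&s-1\\
\text{quadratic growth}&\text{fully informed}&1/(3-s)&1
\end{array}
\end{equation}
Each exponent is optimal and independent of the dimension. The equilibrium need not be unique, and its controls need not be Markovian or continuous.

Quadratic growth is usually derived from concavity in the state or from a classical solution of the Bellman equation. Neither is available for general rewards and degenerate noise, where the value function can have kinks and optimal trajectories can split. Theorem~\ref{thm:nonconcave} shows that the exponents $s-1$ and $1$ nevertheless persist for $s\ge2$. It applies to additive noise, drift control with quadratic cost, and bounded initial states with bounded densities; Assumption~\ref{ass:add} has the full list of conditions. The main step is Theorem~\ref{thm:transport}. It bounds the squared Wasserstein distance between the laws of two controlled paths, given the noise, by their suboptimality. We are not aware of an earlier inequality of this kind for nonconcave problems with arbitrary degenerate additive noise.

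Some restriction on the rewards of \cite{ACS} is unavoidable. Proposition~\ref{prop:counter} gives a game that satisfies the hypotheses of \cite[Theorem 6.4(ii)]{ACS} and has error at least $cn^{-1/4}$ along a subsequence.

Several ingredients are classical. We use synchronous coupling \cite{Sz} and the leave-one-out, or cavity, method. It is a standard fact of optimization \cite{BS} that, under quadratic growth, a perturbation with Lipschitz constant $h$ creates a gain of order $h^2$. Section~\ref{sec:stab} uses the semiconvexity of value functions \cite{CS}, the backward stability of one-sided Lipschitz flows \cite{BJM}, and the twice differentiated Bellman equation, which also lies behind Hessian estimates for first order mean field games \cite{GM}. The new step there is \eqref{eq:CS}, which combines this equation with a bound on the volume of the optimal flow.

Section~\ref{sec:setup} fixes the notation and Section~\ref{sec:game} defines the graphon game. Section~\ref{sec:stab} proves the transport inequality. Section~\ref{sec:finite} introduces the finite games and estimates their distance to the limit. Section~\ref{sec:nash} contains the results on approximate equilibria and the lower bounds, and Section~\ref{sec:concl} concludes.

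\section{Graphons and probabilistic set-up}\label{sec:setup}

Fix a horizon $T$, a dimension $d$ and a compact action set $A\subset\RR^{d'}$. We write $z=(x,a)$ for a state and an action. Let $I=[0,1]$, and let $G:I^2\to[0,1]$ be a graphon with $\kappa_u:=\int_IG(u,v)\,dv\ge\kappa_0>0$ for all $u$. For a finite measure $m$ we write $\langle m,\phi\rangle=\int\phi\,dm$ and $m^\circ=m/\langle m,1\rangle$, with $0^\circ=\delta_0$. The $L^k(\PP)$ norm is $\|\cdot\|_k$. For a process $Z$ we set $Z^*_t=\sup_{t'\le t}|Z_{t'}|$ and $Z^*=Z_T^*$.

Write $s\ge1$ as $s=j+\theta$, with $j$ an integer and $\theta\in(0,1]$. A map between separable Hilbert spaces belongs to $\sC^s$ if it is $j$ times differentiable and, for some $L$, its $C^{j,\theta}$ norm on the ball of radius $R$ is at most $L(1+R)^L$ for all $R$. Dependence on $t$ is always measurable, with bounds uniform in $t$, and we often omit $t$. A \emph{coefficient of class $s$} is a function
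\begin{equation}\label{eq:coef}
\Psi(t,z,m)=F\bigl(t,z,\langle m,\varphi(t,z,\cdot)\rangle\bigr),\qquad F,\varphi\in\sC^s,
\end{equation}
where $\varphi$ takes values in a separable Hilbert space and $F$ in a Euclidean space. This includes pairwise interactions and nonlinear functions of moments or of convolutions. If $s\ge2$, then $\nabla_z\Psi$ is of class $s-1$, with inner function $(\varphi,\nabla_z\varphi)$.

The randomness of one player has three independent parts: a uniform variable $\vartheta$ known at time $0$, a Brownian motion $W$, and a Poisson random measure $N$ with $\sigma$-finite intensity $\nu(de)\,dt$ and compensated version $\widetilde N$. Fix a function $w>0$ with $\int w^kd\nu<\infty$ for all $k\ge2$. For a predictable $H=(H^1,H^2,H^3)$ we write
\[
H\,d\bM=H^1dt+H^2dW+\int H^3(e)\,\widetilde N(dt,de),\qquad |H|=|H^1|+|H^2|+\|H^3/w\|_{L^\infty(\nu)}.
\]
States inside integrands are understood as left limits.

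\begin{lemma}\label{lem:sde}
Let $Z=Z_0+\int H\,d\bM$, where $Z^*$ has all moments and $|H_t|\le L|Z_{t-}|+h_t$. Then
\begin{align}
\|Z_t^*\|_k&\le C\|Z_0\|_k+C\Bigl(\int_0^t\|h_{t'}\|_k^k\,dt'\Bigr)^{1/k},&&k\ge2,\label{eq:sde1}\\
\|Z^*\|_k&\le C\|Z_0\|_k+C\Bigl\|\Bigl(\int_0^Th_t^2\,dt\Bigr)^{1/2}\Bigr\|_k,&&1\le k\le2.\label{eq:sde2}
\end{align}
\end{lemma}
\begin{proof}
For $k\ge2$, the $k$th moment of $(\int H\,d\bM)^*_t$ is at most $C\EE\int_0^t|H|^k$, by the Burkholder--Davis--Gundy and Kunita inequalities \cite{App}. Gronwall's lemma gives \eqref{eq:sde1}. For $k\le2$, the same moment is at most $C\EE(\int_0^t|H|^2)^{k/2}$, by the Doob and Lenglart inequalities. Use $(\int_0^t|Z|^2)^{1/2}\le\eta Z_t^*+\eta^{-1}\int_0^tZ^*_{t'}dt'$ with $\eta$ small, and then Gronwall's lemma.
\end{proof}

\section{Graphon mean field games with jumps}\label{sec:game}

The following assumption holds throughout, for some $s\in[1,3]$, except in Proposition~\ref{prop:counter}.

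\begin{assumption}\label{ass:data}
(i) The functions $b(t,z,y)$, $\sigma(t,z,y)$ and $\ell(t,z,e)/w(e)$ are globally Lipschitz and in $\sC^s$ with respect to $(z,y)$, uniformly in $(t,e)$.

(ii) The rewards $f(t,z,m)$ and $g(x,m)$ are coefficients of class $s$.

(iii) The initial states $\xi_u$ are given by a Borel function of $(u,\vartheta)$, and $\sup_u\|\xi_u\|_k<\infty$ for all $k$.
\end{assumption}

Put $c(t,z,m)=(\langle m,b(t,z,\cdot)\rangle,\langle m,\sigma(t,z,\cdot)\rangle,\ell(t,z,\cdot))$. Let $\cA$ be the set of $A$-valued processes that are predictable for the filtration of $(\vartheta,W,N)$. Given a measurable family of laws $\mu_{u,t}$ with bounded second moments, let $m_{u,t}=\int_IG(u,v)\mu_{v,t}\,dv$. The state and payoff of label $u$ under $\beta\in\cA$ are
\begin{gather*}
dY_t^{u,\beta}=c(t,Y_t^{u,\beta},\beta_t,m_{u,t})\,d\bM_t,\qquad Y_0^{u,\beta}=\xi_u,\\
J^u(\beta)=\EE\Bigl[\int_0^Tf(t,Y_t^{u,\beta},\beta_t,m^\circ_{u,t})\,dt+g(Y_T^{u,\beta},m^\circ_{u,T})\Bigr].
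\end{gather*}
We set $\gap_u(\beta)=\sup_\cA J^u-J^u(\beta)$.

\begin{definition}[Graphon equilibrium]
A graphon equilibrium is such a family $\mu$, together with jointly measurable controls $(\alpha_u)_{u\in I}$, for which $\gap_u(\alpha_u)=0$ and $\mu_{u,t}=\mathcal L(Y_t^{u,\alpha_u})$ for all $t$ and all $u$ in a Borel set $I_0$ of full measure.
\end{definition}

We assume that an equilibrium exists and fix any one. By Lemma~\ref{lem:sde}, all moments of $(Y^{u,\beta})^*$ are bounded uniformly in $u$ and $\beta$. The next two assumptions are alternatives, and each is used only where stated.

\begin{assumption}[Quadratic growth]\label{ass:growth}
There is $\lambda>0$ such that $\gap_u(\beta)\ge\lambda\,\EE\int_0^T|\beta_t-\alpha_u(t)|^2dt$ for all $u\in I_0$ and $\beta\in\cA$.
\end{assumption}

\begin{remark}
Assumption~\ref{ass:growth} holds if $A$ is convex, $c$ is affine in $z$, and $f+\lambda|a|^2$ and $g$ are concave in $z$, since $J^u$ is then strongly concave. It also holds when the Bellman equations have classical solutions with polynomially growing derivatives, and the expression maximized in them is below its maximum by at least $\lambda'|a-\hat a_u(t,x)|^2$, with $\hat a_u$ uniformly Lipschitz in $x$. Indeed, It\^o's formula gives $\gap_u(\beta)\ge\lambda'\EE\int|\beta_t-\hat a_u(t,Y^{u,\beta}_t)|^2dt$, and \eqref{eq:sde1} then gives $\|(Y^{u,\beta}-Y^{u,\alpha_u})^*\|_2^2\le C\gap_u(\beta)$.
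\end{remark}

\begin{assumption}[Additive noise and diffuse initial states]\label{ass:add}
We have $s\ge2$ and $d'=d$, and there are constants $L,L_1$ such that the following hold.

(i) $b=b_0(t,x,y)+a$, $\sigma=\sigma(t)$, $\ell=\ell(t,e)$ and $f=f_0(t,x,m)-|a|^2/2$.

(ii) For all $u,t$, the maps $\langle m_{u,t},b_0(t,x,\cdot)\rangle$, $f_0(t,x,m_{u,t}^\circ)$ and $g(x,m^\circ_{u,T})$ are $L_1$-Lipschitz in $x$, with $L$-Lipschitz gradients. The set $A$ contains the centered ball of radius $L_1(1+T)e^{L_1T}$.

(iii) For all $u$, $|\xi_u|\le L$ and $\xi_u$ has a density bounded by $L$.
\end{assumption}

Here $\sigma$ and $\ell$ may be degenerate or zero, and $f_0$ and $g$ need not be concave.

\section{Stability without concavity}\label{sec:stab}

In this section Assumption~\ref{ass:add} holds. Define
\[
p^0_t=\int_0^t\sigma\,dW,\qquad q^0_t=\int_0^t\!\!\int\ell\,d\widetilde N,\qquad Z^\beta=Y^{u,\beta}-\kappa_up^0-q^0.
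\]
The path $Z^\beta$ is continuous. Fix the noise $(W,N)$ and regard $Z^\beta$ as a function of $\vartheta$ alone. Let $\sW_u(\alpha,\beta)$ be the $1$-Wasserstein distance, for the supremum norm, between the resulting laws of $Z^\alpha$ and $Z^\beta$. It is a random variable that depends only on the noise.

\begin{theorem}[Transport inequality]\label{thm:transport}
Under Assumption~\ref{ass:add}, for all $u\in I$ and $\alpha,\beta\in\cA$,
\[
\EE\bigl[\sW_u(\alpha,\beta)^2\bigr]\le C\bigl(\gap_u(\alpha)+\gap_u(\beta)\bigr),
\]
where $C$ depends only on $d,T,A,\kappa_0,L,L_1$.
\end{theorem}

\begin{proof}
We drop $u$, multiply the controls by $\kappa\in[\kappa_0,1]$, and multiply the payoff by $\kappa^2$. The problem becomes
\[
\dot Z=\mathsf b(t,Z)+a,\quad Z_0=\xi,\qquad J(a)=\EE\Bigl[\int_0^T\bigl(\mathsf f(t,Z_t)-\tfrac12|a_t|^2\bigr)dt+\mathsf g(Z_T)\Bigr],
\]
with $a_t\in\kappa A$. Here $\mathsf b,\kappa^{-2}\mathsf f,\kappa^{-2}\mathsf g$ are the three maps of Assumption~\ref{ass:add}(ii), evaluated at $x+\kappa p^0_t+q^0_t$.

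\emph{Step 1: reduction to a finite filtration.} Take a grid $0=t_0<\dots<t_\mathsf n=T$ and increasing finite $\sigma$-fields $\cH_k$, with $\cH_k$ generated by events of the noise up to time $t_k$. Approximate $\kappa p^0+q^0$ in $L^2(\PP\otimes(dt+\delta_T))$ by an $(\cH_k)$-adapted step process. Approximate $\alpha,\beta$ in $L^2(\PP\otimes dt)$ by $\kappa A$-valued processes that are $\sigma(\vartheta)\vee\cH_k$-measurable on $[t_k,t_{k+1})$. Both errors can be made arbitrarily small by the choice of the grid and of the $\cH_k$. From now on we admit only controls with this measurability.

All trajectories now lie in a bounded set. Compose the coefficients with a smooth coordinatewise truncation that is the identity near this set and has first and second derivatives bounded by $1$. Then mollify in $(t,x)$ on each grid interval. The coefficients become smooth and bounded, with bounded derivatives. Their Lipschitz constants do not increase, and their second derivatives in $x$ are at most $C$.

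These changes of the coefficients perturb trajectories (in $L^2$) and payoffs arbitrarily little, uniformly in the control. Restricting the controls can only lower the value. Hence the new gaps exceed the old ones by arbitrarily little, and it suffices to treat this finite model. Denote its value by $\bar J$.

\emph{Step 2: a family of perturbed problems.} On each atom of $\cH_\mathsf n$, let $\sW_T$ be the $1$-Wasserstein distance between the laws of $Z^\alpha_T$ and $Z^\beta_T$. Gronwall's lemma gives $\sW_T\le C$. Take a bounded $1$-Lipschitz Kantorovich potential for these laws, mollify it at scale $\sW_T/4$, and multiply it by $\sW_T$. (Take $0$ if $\sW_T=0$.) This gives a smooth $\cH_\mathsf n$-measurable function $\phi$ with
\begin{equation}\label{eq:phi}
|\nabla\phi|\le\sW_T,\qquad|\nabla^2\phi|\le C,\qquad\EE\phi(Z_T^\beta)-\EE\phi(Z_T^\alpha)\ge\tfrac12\EE\sW_T^2.
\end{equation}
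Let $B$ be an independent Brownian motion and $\eta\in(0,1)$. Add $\sqrt{2\eta}\,dB$ to the dynamics, and call the new trajectories $\widetilde Z^a$. Then $(\widetilde Z^a-Z^a)^*\le C\sqrt\eta B^*$.

For $|h|\le1$, define $V=V^h$ backward in time. Set $V(T)=\mathsf g+h\phi$ and $V(t_k-)=\EE[V(t_k)\mid\cH_{k-1}]$. On $[t_{k-1},t_k)$ solve
\begin{equation}\label{eq:hjb}
\partial_tV+\eta\Delta V+\tfrac12|\nabla V|^2+\mathsf b\cdot\nabla V+\mathsf f=0.
\end{equation}
The function $e^{V/2\eta}$ solves a linear uniformly parabolic equation with smooth bounded data. So on each interval $V$ exists and is smooth in $(t,x,h)$, with bounded derivatives.

Let $\EE_t$ denote conditioning on $\vartheta$, on $B$ up to time $t$, and on $\cH_k$, where $t\in[t_k,t_{k+1})$. The jumps of $V$ at grid times are martingale increments. By It\^o's formula, the payoff of a bounded control $a$ started from $(t,x)$, with terminal reward $\mathsf g+h\phi$, is
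\begin{equation}\label{eq:verif}
V(t,x)-\tfrac12\EE_t\int_t^T|a-\nabla V(t',\widetilde Z^a_{t'})|^2dt'.
\end{equation}
Thus $V$ is the supremum of these payoffs. For a fixed control, the first two derivatives of the payoff in $x$ are bounded by $C$. Therefore, with constants independent of $\eta$, $h$ and the grid,
\begin{equation}\label{eq:semi}
|\nabla V|\le C,\qquad Q:=\nabla^2V+C_0\,\mathrm{Id}\ge\mathrm{Id}.
\end{equation}
For $h=0$ the gradient bound is $\kappa^2L_1(1+T)e^{L_1T}$, so the optimal feedback takes values in $\kappa A$. Put $\cV(h)=\EE V^h(0,\xi)$. Freezing $B$ in the optimal control gives
\begin{equation}\label{eq:V0}
\cV(0)\le\bar J+C\sqrt\eta.
\end{equation}

\emph{Step 3: the bound $\cV''\le C_1\EE\sW_T^2$.} Fix $h$. Let $X$ be the flow of $dX=(\mathsf b+\nabla V)(t,X)\,dt+\sqrt{2\eta}\,dB$, started from $\xi$, and let $\cJ_{t,T}$ be its Jacobian matrix between times $t$ and $T$. Put $\mathcal D=\partial_t+\eta\Delta+(\mathsf b+\nabla V)\cdot\nabla$. Differentiating \eqref{eq:hjb} in $h$ gives $\mathcal D\partial_hV=0$ and $\mathcal D\partial_h^2V=-|\nabla\partial_hV|^2$. Hence
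\begin{equation}\label{eq:second}
\cV''(h)=\EE\int_0^T|\nabla\partial_hV(t,X_t)|^2dt,\qquad\nabla\partial_hV(t,X_t)=\EE_t\bigl[\cJ_{t,T}^\top\nabla\phi(X_T)\bigr].
\end{equation}
Let $S=\operatorname{tr}Q$, so that $S\ge|Q|\ge1$ for the Frobenius norm. Write $S_t,Q_t$ for the values at $(t,X_t)$. The Jacobian solves a linear differential equation with matrix $\nabla\mathsf b+\nabla^2V$, so
\begin{equation}\label{eq:jac}
|\cJ_{t,T}|\le C\exp\int_t^T|Q|,\qquad\exp\int_0^TS\le C\det\cJ_{0,T}.
\end{equation}
Applying $\Delta$ to \eqref{eq:hjb} and using \eqref{eq:semi}, we get
\[
\mathcal DS=-|\nabla^2V|^2-2\operatorname{tr}(\nabla\mathsf b\,\nabla^2V)-\Delta\mathsf b\cdot\nabla V-\Delta\mathsf f\le-|Q|^2+CS.
\]
The jumps of $S$ at grid times are again martingale increments. Thus $S_t\exp\int_0^t(|Q|^2/S-C)$ is a supermartingale. Since $S_T\ge1$, it follows that $\EE_t\exp\int_t^T|Q|^2/S\le CS_t$.

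Now use $2|Q|\le S+|Q|^2/S$ in \eqref{eq:jac}, and the Cauchy--Schwarz inequality in \eqref{eq:second}:
\begin{equation}\label{eq:CS}
|\nabla\partial_hV(t,X_t)|^2\le C\,\EE_t\Bigl[\sW_T^2e^{\int_t^TS}\Bigr]\,\EE_t\Bigl[e^{\int_t^T|Q|^2/S}\Bigr]\le C\,\EE_t\Bigl[\sW_T^2\,S_te^{\int_t^TS}\Bigr].
\end{equation}
We have $\int_0^TS_te^{\int_t^TS}dt=e^{\int_0^TS}-1$. Therefore $\cV''(h)\le C\EE[\sW_T^2\det\cJ_{0,T}]$.

Fix the noise and $B$, which also fixes $\sW_T$. The flow is a diffeomorphism. Since $\mathsf b$ is Lipschitz and $\nabla V$ is bounded, it maps the ball $\{|x|\le L\}$ onto a set of diameter at most $C$. The density of $\xi$ is bounded, so the change of variables formula bounds the average of $\det\cJ_{0,T}$ over $\xi$ by $C$. This proves the claim.

\emph{Step 4: terminal laws.} For $h\in(0,1]$, use $\beta$ in the problem $V^h$ and $\alpha$ in the problem $V^{-h}$. By \eqref{eq:phi}, Step 3 and \eqref{eq:V0},
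\[
J(\alpha)+J(\beta)+\tfrac h2\EE\sW_T^2-C\sqrt\eta\le\cV(h)+\cV(-h)\le2\bar J+C_1h^2\EE\sW_T^2+C\sqrt\eta.
\]
Take $h=\min(1,1/(4C_1))$ and let $\eta\to0$. This gives $\EE\sW_T^2\le C(\gap(\alpha)+\gap(\beta))$.

\emph{Step 5: whole paths.} For $a\in\{\alpha,\beta\}$, let $e^a_t=|a_t-\nabla V^0(t,\widetilde Z^a_t)|$. By \eqref{eq:verif} and \eqref{eq:V0}, $\EE\int_0^T(e^a)^2\le2\gap(a)+C\sqrt\eta$. Let $D=\widetilde Z^\beta(\vartheta)-\widetilde Z^\alpha(\vartheta')$, where both trajectories have the same noise and the same $B$. By \eqref{eq:semi},
\[
\tfrac d{dt}|D|\ge-C|D|-e^\beta(\vartheta)-e^\alpha(\vartheta'),\qquad\text{so}\qquad D^*\le C|D_T|+C\int_0^T\bigl(e^\beta(\vartheta)+e^\alpha(\vartheta')\bigr)dt.
\]
On each atom of $\cH_\mathsf n$, couple $\vartheta$ and $\vartheta'$, independently of $B$, so that $Z_T^\beta(\vartheta)$ and $Z_T^\alpha(\vartheta')$ are optimally coupled. Average the last inequality over this coupling and over $B$, square it, and take expectations. We obtain
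\[
\EE\sW(\alpha,\beta)^2\le C\bigl(\EE\sW_T^2+\gap(\alpha)+\gap(\beta)+\sqrt\eta\bigr).
\]
Let $\eta\to0$ and apply Step 4.
\end{proof}

\section{Large finite network games}\label{sec:finite}

We return to the general dynamics of Assumption~\ref{ass:data}.

\subsection{Finite games with jumps}

Player $j\in[n]=\{1,\dots,n\}$ has private data $\omega_j=(U_j,\vartheta_j,W_j,N_j)$, and all these objects are independent. The triple $(\vartheta_j,W_j,N_j)$ is a copy of $(\vartheta,W,N)$. The label $U_j\in I_0$ is known to her at time $0$ and may be deterministic. Her initial state $\xi_j^{(n)}$ is a function of $(U_j,\vartheta_j)$. Given an interaction matrix $\zeta\in[0,1]^{n\times n}$ and controls $a_1,\dots,a_n$, the states and payoffs are
\begin{gather*}
dX_j=c(t,X_j,a_j,M_j)\,d\bM_j,\qquad X_j(0)=\xi_j^{(n)},\qquad M_j(t)=\frac1n\sum_{l=1}^n\zeta_{jl}\delta_{X_l(t)},\\
J_j=\EE\Bigl[\int_0^Tf(t,X_j,a_j,M_j^\circ)\,dt+g(X_j(T),M_j^\circ(T))\Bigr].
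\end{gather*}
In the \emph{graphon profile}, player $j$ uses $\alpha_{U_j}$, evaluated on her own noise. Let $Y_j$ be $Y^{U_j,\alpha_{U_j}}$ driven by that noise. The processes $Y_j$ are independent.

Let $J_i(\beta)$ be the payoff of player $i$ when she uses $\beta$ and the others keep their control processes. A deviation $\beta$ is \emph{distributed} if it is predictable for the filtration of $\omega_i$. It is \emph{fully informed} if it is predictable for the filtration of all the $\omega_j$, with $\zeta$ known at time $0$. Define
\[
\epsilon_i=\sup_{\beta\text{ distributed}}J_i(\beta)-J_i(\alpha_{U_i}),\qquad\ef_i=\sup_{\beta\text{ fully informed}}J_i(\beta)-J_i(\alpha_{U_i}).
\]
Then $\epsilon_i\le\ef_i$, and $\epsilon_i$ is the error studied in \cite{ACS}.

Let $\mathcal T_k$ be the set of real functions with $|\phi(0)|\le1$ and $|\phi(y)-\phi(y')|\le(1+|y|+|y'|)^k|y-y'|$.

\begin{assumption}[Network]\label{ass:net}
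The pairs $(\zeta_{jl},\zeta_{lj})$, $j\le l$, are independent of each other and of the $\omega_j$. There are numbers $\tau_j\in[0,1]$ and constants $L_k$ such that, for all $j,k,t$, all $\phi\in\mathcal T_k$ and almost every value $u$ of $U_j$,
\[
\|\xi_j^{(n)}(u,\cdot)-\xi_u\|_k\le L_k\tau_j,\qquad\Bigl|\frac1n\sum_l\EE\zeta_{jl}\,\EE\phi(Y_l(t))-\langle m_{u,t},\phi\rangle\Bigr|\le L_k\tau_j.
\]
\end{assumption}

This assumption is in force from now on. The numbers $\tau_j$ measure the discretization error, and Corollary~\ref{cor:rates} gives conditions under which $\tau_j=1/n$. Constants depend only on the bounds in the assumptions and on the moment under consideration. They do not depend on $n$, the player, the deviation or the $\tau_j$.

\subsection{Strong and conditional propagation of chaos}

Fix a player $i$. Write $\alpha=\alpha_{U_i}$, $m=m_{U_i}$ and $\bM=\bM_i$, and set
\[
\bar\tau=\frac1n\sum_j\tau_j,\qquad\rho_\gamma=n^{-\gamma/2}+\tau_i+\bar\tau,\qquad\delta=\rho_1.
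\]
For $\gamma\in[1,2]$ we have $n^{-1}\le\delta^2\le C\delta^\gamma\le C\rho_\gamma$. For a fully informed $\beta$, let $X_j^\beta$ be the resulting states and let $M^\beta=M_i$. Let $Y^\beta$ solve the equation of label $U_i$ with control $\beta$ and the noise of player $i$. Put
\[
Z^\beta=(X_i^\beta,\beta),\quad\bar Z^\beta=(Y^\beta,\beta),\quad D^\beta=X_i^\beta-Y^\beta,\quad r^2=\EE\int_0^T|\beta-\alpha|^2dt.
\]

We call $(\zeta,(\omega_j)_{j\ne i})$ the \emph{environment}. We write $\EE^i$ for integration over the environment with $\omega_i$ fixed. By the stochastic Fubini theorem,
\begin{equation}\label{eq:fubini}
\EE^i\int H\,d\bM=\int\EE^i[H]\,d\bM.
\end{equation}
For a process $H$, the notation $H=O(\rho)$ means the following: for each $k$ there is an $\omega_i$-measurable $K$, with all moments bounded by constants, such that $(\EE^i|H_t|^k)^{1/k}\le\rho K$ for all $t$. This holds if $\|H^*\|_k\le C_k\rho$ for all $k$. Also $O(\rho)O(\rho')=O(\rho\rho')$.

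Let $(\hat X_j)_{j\ne i}$ solve the system under the graphon profile with player $i$ deleted, keeping the factor $1/n$. The family $\hat X$, the row $(\zeta_{ij})_j$ and $\omega_i$ are mutually independent. For a Hilbert-valued $\varphi$, define
\[
\Theta^\varphi_t(z)=\frac1n\sum_{j\ne i}\zeta_{ij}\varphi(t,z,\hat X_j(t))-\langle m_t,\varphi(t,z,\cdot)\rangle.
\]

\begin{lemma}[Strong estimates]\label{lem:strong}
Let $\beta$ be fully informed and $k\ge2$.

(a) The moments of $(X_j^\beta)^*$ and $\hat X_j^*$ are bounded, also conditionally on $\zeta$. For $j\ne i$,
\[
\|(X_j^\beta-\hat X_j)^*\|_k\le C/n,\qquad\|(X_j^\beta-X_j^\alpha)^*\|_2\le Cr/n,\qquad\|(X_i^\beta-X_i^\alpha)^*\|_2\le Cr.
\]

(b) Let $\varphi\in\sC^\gamma$ with $\gamma\in[1,2]$. There are functions $K_t$ of the environment, with all moments bounded uniformly in $t$, such that for all $z\ne z'$,
\begin{equation}\label{eq:field}
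|\Theta_t^\varphi(z)|+\frac{|\Theta_t^\varphi(z)-\Theta_t^\varphi(z')|}{|z-z'|^{\gamma-1}}\le\delta K_t(1+|z|+|z'|)^C.
\end{equation}

(c) $\|(D^\beta)^*\|_k\le C\delta$.
\end{lemma}

\begin{proof}
We use the following consequence of Gronwall's lemma, in which a bar denotes the average over $j$:
\begin{equation}\label{eq:avg}
\text{if }\ e_j(t)\le a_j+C\Bigl(\int_0^t\bar e^{\,k}\Bigr)^{1/k}\text{ for all }j,t,\quad\text{then }\ e_j(T)\le a_j+C\bar a.
\end{equation}

(a) Apply \eqref{eq:sde1} and \eqref{eq:avg}. For the moments, $a_j=C$ for every fixed $\zeta$. For $X_j^\beta-\hat X_j$, the deleted summand gives $a_j=C/n$. For $X_j^\beta-X_j^\alpha$, with $k=2$, we have $a_i=Cr$ and $a_j=0$ for $j\neq i$.

(b) Let $\Theta^0$ be defined like $\Theta^\varphi$, with $Y_j$ in place of $\hat X_j$. We first prove \eqref{eq:field} for $\Theta^0$, with $n^{-1/2}+\tau_i$ in place of $\delta$. Consider the functions
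\begin{equation}\label{eq:tests}
y\mapsto\varphi(z,y),\qquad y\mapsto\frac{\varphi(z,y)-\varphi(z',y)}{|z-z'|^{\gamma-1}}.
\end{equation}
After pairing with a unit vector and dividing by $C(1+|z|+|z'|)^C$, they belong to a fixed $\mathcal T_{k'}$. So Assumption~\ref{ass:net} gives the bound for $\EE^i\Theta^0$.

The centered part $\Theta^1=\Theta^0-\EE^i\Theta^0$ is a sum of independent terms and depends only on the environment. Independent centered Hilbert-valued variables satisfy $\|\sum\chi_j\|_k^2\le C_k\sum\|\chi_j\|_k^2$. On the unit cube around $z_0$, this bounds both $\|\Theta^1(z)\|_k$ and $\|\Theta^1(z)-\Theta^1(z')\|_k/|z-z'|$ by $C_kn^{-1/2}(1+|z_0|)^C$. For $\gamma<2$ and large $k$, Kolmogorov's criterion gives the same $L^k$ bound for the supremum and the $(\gamma-1)$-H\"older seminorm on the cube. For $\gamma=2$, apply the supremum bound to $\nabla_z\varphi$ as well. Summing over the cubes with polynomial weights proves the claim for $\Theta^0$.

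This holds for every player. Apply it with $\varphi=(b,\sigma)$ in the equation for $X_j^\alpha-Y_j$. Then \eqref{eq:sde1} and \eqref{eq:avg}, with $a_j=C(n^{-1/2}+\tau_j)$, give
\begin{equation}\label{eq:strongall}
\|(X_j^\alpha-Y_j)^*\|_k\le C(n^{-1/2}+\tau_j+\bar\tau).
\end{equation}
By (a), $\frac1n\sum_{j\ne i}\|(\hat X_j-Y_j)^*\|_k\le C\delta$. The local Lipschitz bounds for the functions \eqref{eq:tests} now give \eqref{eq:field} for $\Theta^\varphi-\Theta^0$.

(c) By (a), the integrand of $D^\beta$ is bounded by $C|D^\beta|+C|\Theta^{(b,\sigma)}(\bar Z^\beta)|+O(1/n)$. Use (b) and \eqref{eq:sde1}.
\end{proof}

\paragraph{Normalization.} Let $\kappa^n=\frac1n\sum_j\zeta_{ij}$. In the rewards, replace division by the total mass $\kappa$ with multiplication by a smooth compactly supported function that equals $1/\kappa$ on $[\kappa_0/4,1]$. Then $f$ and $g$ become coefficients of class $s$ of the unnormalized measure, with inner function $(\varphi,1)$. The limiting payoffs do not change.

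If $\tau_i$ is below a small constant, then $\EE\kappa^n\ge\kappa_0/2$. Hoeffding's inequality and Lemma~\ref{lem:strong}(a) then show that $J_i$ changes by at most $Ce^{-n/C}$. For larger $\tau_i$, the upper bounds of Section~\ref{sec:nash} are trivial, since payoffs are bounded. We therefore use the modified rewards in proving those bounds.

For a coefficient \eqref{eq:coef}, with $\nabla_hF$ the derivative in the last argument, put
\[
\bar\Psi(z)=\Psi(z,m),\qquad\cN^\Psi(z)=\nabla_hF\bigl(z,\langle m,\varphi(z,\cdot)\rangle\bigr)\,\Theta^\varphi(z).
\]

\begin{lemma}[Expansion]\label{lem:exp}
Let $\beta$ be fully informed, $\bar Z=O(1)$ and $Z-\bar Z=O(\delta)$. If $\Psi$ is of class $1$, then $\Psi(Z,M^\beta)-\bar\Psi(\bar Z)=O(\delta)$. If $\Psi$ is of class $\gamma\in(1,2]$, then $\cN^\Psi$ satisfies \eqref{eq:field} and
\begin{equation}\label{eq:exp}
\Psi(Z,M^\beta)-\bar\Psi(\bar Z)=\nabla\bar\Psi(\bar Z)(Z-\bar Z)+\cN^\Psi(\bar Z)+O(\delta^\gamma).
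\end{equation}
\end{lemma}
\begin{proof}
Let $H(z)=\langle m,\varphi(z,\cdot)\rangle$, which is in $\sC^\gamma$. For $\gamma\in[1,2]$, Lemma~\ref{lem:strong}(a,b) gives
\[
\langle M^\beta,\varphi(Z,\cdot)\rangle=H(Z)+\Theta^\varphi(Z)+O(1/n)=H(Z)+\Theta^\varphi(\bar Z)+O(\delta^\gamma),
\]
and $\Theta^\varphi(\bar Z)=O(\delta)$. The first claim follows from the local Lipschitz property of $H$ and $F$. For \eqref{eq:exp}, expand $H$ at $\bar Z$ and $F$ at $(\bar Z,H(\bar Z))$. Finally, the factor multiplying $\Theta^\varphi$ in $\cN^\Psi$ has local $(\gamma-1)$-H\"older norms of polynomial growth.
\end{proof}

These statements apply to $\Psi=c$. For its last component $\cN=0$, and the bounds for $\ell(\cdot,e)/w(e)$ hold pathwise, uniformly in $e$.

\begin{proposition}[Conditional weak error]\label{prop:weak}
Let $1<\gamma\le s\wedge2$ and let $\Psi$ be of class $\gamma$. Then
\begin{equation}\label{eq:bias}
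|\EE^i\cN_t^\Psi(z)|\le C\rho_\gamma(1+|z|)^C.
\end{equation}
Moreover, $\EE^iD^\beta=O(\rho_\gamma)$ for every distributed $\beta$.
\end{proposition}
\begin{proof}
Let $D_j=X_j^\alpha-Y_j$ and $e_j(t)=\|\EE^jD_j(t)\|_2$. By independence, $\EE[\zeta_{ij}\varphi(z,\hat X_j)]=\EE\zeta_{ij}\,\EE\varphi(z,\hat X_j)$. Replace $\hat X_j$ with $X_j^\alpha$, using Lemma~\ref{lem:strong}(a), and expand at $Y_j$. Assumption~\ref{ass:net} controls the terms of order zero, and \eqref{eq:strongall} controls the remainders. Since $Y_j$ is $\omega_j$-measurable, we obtain
\begin{equation}\label{eq:bias0}
\Bigl|\EE^i\Theta^\varphi(z)-\frac1n\sum_{j\ne i}\EE\zeta_{ij}\,\EE\bigl[\nabla_y\varphi(z,Y_j)\,\EE^jD_j\bigr]\Bigr|\le C\rho_\gamma(1+|z|)^C.
\end{equation}
For distributed $\beta$, the process $\bar Z^\beta$ is $\omega_i$-measurable. By \eqref{eq:fubini} and \eqref{eq:exp},
\begin{equation}\label{eq:proj}
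d\,\EE^iD^\beta=\bigl[\nabla_x\bar c(\bar Z^\beta)\,\EE^iD^\beta+(\EE^i\cN^c)(\bar Z^\beta)+O(\delta^\gamma)\bigr]d\bM,\qquad\|D_0^\beta\|_k\le C\tau_i.
\end{equation}
For $\varphi=(b,\sigma)$ the gradient $\nabla_y\varphi$ is bounded, so the sum in \eqref{eq:bias0} is at most $C\bar e(t)$. Taking $\beta=\alpha$ in \eqref{eq:proj} gives
\[
e_i(t)\le C(n^{-\gamma/2}+\tau_i+\bar\tau)+C\Bigl(\int_0^t\bar e^{\,2}\Bigr)^{1/2}.
\]
This holds for every player, so $\bar e\le C(n^{-\gamma/2}+\bar\tau)$ by Gronwall's lemma. Now \eqref{eq:bias0} and the Cauchy--Schwarz inequality give \eqref{eq:bias}. The last claim follows from \eqref{eq:bias}, \eqref{eq:proj} and \eqref{eq:sde1}.
\end{proof}

\section{Approximate Nash equilibria of finite games}\label{sec:nash}

We keep the notation of Section~\ref{sec:finite}. Let $\bar J(\beta)$ be the payoff of $(Y^\beta,\beta)$ against $m$, and let $P(\beta)=J_i(\beta)-\bar J(\beta)$. Once the environment and $U_i$ are fixed, a fully informed $\beta$ is an element of $\cA$. Therefore
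\begin{equation}\label{eq:gain}
J_i(\beta)-J_i(\alpha)=-\mathcal G+P(\beta)-P(\alpha),\qquad\mathcal G:=\EE\gap_{U_i}(\beta)\ge0.
\end{equation}
To estimate the last difference, set $\Xi=D^\beta-D^\alpha$, $\Delta=\bar Z^\beta-\bar Z^\alpha$ and
\[
\Box\Psi=\bigl[\Psi(Z^\beta,M^\beta)-\bar\Psi(\bar Z^\beta)\bigr]-\bigl[\Psi(Z^\alpha,M^\alpha)-\bar\Psi(\bar Z^\alpha)\bigr].
\]
Then
\begin{equation}\label{eq:box}
\Xi=\int\Box c\,d\bM,\qquad P(\beta)-P(\alpha)=\EE\Bigl[\int_0^T\Box f\,dt+\Box g\Bigr].
\end{equation}

\paragraph{Controlled drift, volatility and jumps.} Recall that $\rho_\gamma=n^{-\gamma/2}+\tau_i+\bar\tau$ and $\delta=\rho_1$.

\begin{theorem}\label{thm:general}
Suppose Assumptions~\ref{ass:data} and~\ref{ass:net} hold, with $s\in[1,3]$, and let $i\in[n]$.

(i) We have $\epsilon_i\le C\rho_{s\wedge2}$ and $\ef_i\le C\delta$.

(ii) If Assumption~\ref{ass:growth} also holds, then $\ef_i\le C\delta^{2/(3-(s\wedge2))}$. If in addition $s\ge2$, then $\epsilon_i\le C\rho_{s-1}^2$.
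\end{theorem}

\begin{proof}
(i) Lemmas~\ref{lem:strong}(c) and~\ref{lem:exp} give $|P(\beta)|\le C\delta$ for all $\beta$. For $s>1$ and distributed $\beta$, apply $\EE^i$ to \eqref{eq:exp} and use Proposition~\ref{prop:weak}. This gives $|P(\beta)|\le C\rho_{s\wedge2}$. We conclude by \eqref{eq:gain}.

(ii) Now $\mathcal G\ge\lambda r^2$. Put $R^2=\EE^i[((Y^\beta-Y^\alpha)^*)^2+\int_0^T|\beta-\alpha|^2dt]$. By \eqref{eq:sde1}, $\|R\|_2\le Cr$. When $\Psi=g$, only the state component of $\Delta$ appears below.

\emph{Fully informed deviations.} The case $s=1$ is (i), so let $\gamma=s\wedge2>1$. Subtract the expansions \eqref{eq:exp} for $\beta$ and $\alpha$. The H\"older bounds on $\nabla\bar\Psi$ and $\cN^\Psi$ give
\[
\Box\Psi=\nabla_x\bar\Psi(\bar Z^\alpha)\,\Xi+h,\qquad|h|\le O(\delta)|\Delta|^{\gamma-1}+O(\delta^\gamma).
\]
The factor $\nabla_x\bar\Psi(\bar Z^\alpha)$ is $\omega_i$-measurable. It is $O(1)$, and it is bounded if $\Psi=c$. By the conditional Cauchy--Schwarz and Jensen inequalities,
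\[
|\EE^ih_t|\le K\bigl(\delta\,(\EE^i|\Delta_t|^2)^{(\gamma-1)/2}+\delta^\gamma\bigr).
\]
So the $L^2(dt)$ norm of $\EE^ih$, or its value at $T$ if $\Psi=g$, is at most $CK(\delta R^{\gamma-1}+\delta^\gamma)$. This variable has $L^{3/2}$ norm at most $C(\delta r^{\gamma-1}+\delta^\gamma)$. With $\Psi=c$, \eqref{eq:fubini} and \eqref{eq:sde2} give the same bound for $\|(\EE^i\Xi)^*\|_{3/2}$. With $\Psi=f,g$, \eqref{eq:box} and H\"older's inequality give it for $|P(\beta)-P(\alpha)|$. Hence
\begin{equation}\label{eq:key}
J_i(\beta)-J_i(\alpha)\le-\mathcal G+C\delta\,\mathcal G^{(\gamma-1)/2}+C\delta^\gamma.
\end{equation}
Maximize over $\mathcal G\ge0$, and note that $2/(3-\gamma)\le\gamma$.

\emph{Distributed deviations.} The case $s=2$ follows from the bound just proved, so let $\gamma=s-1>1$. Now $\Delta$ and $R$ are $\omega_i$-measurable. Put $Z^\theta=\theta Z^\beta+(1-\theta)Z^\alpha$, and define $\bar Z^\theta$ in the same way. For $\Psi\in\{c,f,g\}$, let
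\[
B=\int_0^1\nabla\bar\Psi(\bar Z^\theta)\,d\theta,\quad\Gamma=\int_0^1\nabla_z\Psi(Z^\theta,M^\alpha)\,d\theta-B,\quad\mathcal R=\Psi(Z^\beta,M^\beta)-\Psi(Z^\beta,M^\alpha).
\]
Since $Z^\beta-Z^\alpha=\Delta+(\Xi,0)$, we have the identity
\begin{equation}\label{eq:identity}
\Box\Psi=(B_x+\Gamma_x)\,\Xi+\Gamma\Delta+\mathcal R,
\end{equation}
where the subscript selects the derivatives in $x$. The coefficient $\nabla_z\Psi$ is of class $\gamma$. Lemma~\ref{lem:exp} and Proposition~\ref{prop:weak} therefore give the first two bounds below. Lemma~\ref{lem:strong}(a) and H\"older's inequality give the third:
\[
\Gamma=O(\delta),\qquad\EE^i\Gamma=O(\rho_\gamma),\qquad\|\mathcal R^*\|_{7/4}\le Cr/n.
\]
For $\Psi=c$, the sum $B+\Gamma$ is bounded. Also $\EE^i\int|\Gamma\Delta|^2dt\le C\delta^2K^2R^2$. The conditional Jensen inequality and \eqref{eq:sde2} give $\|\Xi^*\|_{7/4}\le C\delta r$.

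Next apply $\EE^i$ to \eqref{eq:identity}:
\[
\EE^i\Box\Psi=B_x\,\EE^i\Xi+h,\qquad h=\EE^i[\Gamma_x\Xi]+\EE^i[\Gamma]\Delta+\EE^i\mathcal R.
\]
Here $|\EE^i[\Gamma_x\Xi]|\le\delta K(\EE^i(\Xi^*)^{7/4})^{4/7}$. So the $L^2(dt)$ norm of $h$, or its value at $T$ if $\Psi=g$, is bounded in $L^{3/2}$ by $C(\delta^2+\rho_\gamma+1/n)r\le C\rho_\gamma r$. As before, we get first $\|(\EE^i\Xi)^*\|_{3/2}\le C\rho_\gamma r$ and then $|P(\beta)-P(\alpha)|\le C\rho_\gamma r$. By \eqref{eq:gain}, the gain is at most $-\lambda r^2+C\rho_\gamma r\le C\rho_\gamma^2$.
\end{proof}

\paragraph{Games without concavity or ellipticity.} We now replace the growth condition with the transport inequality.

\begin{theorem}\label{thm:nonconcave}
Suppose Assumptions~\ref{ass:data}, \ref{ass:add} and~\ref{ass:net} hold, with $s\in[2,3]$ and $\xi_j^{(n)}=\xi_{U_j}(\vartheta_j)$ for all $j$. Then, for every $i\in[n]$,
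\[
\epsilon_i\le C\rho_{s-1}^2,\qquad\ef_i\le C\delta^2.
\]
\end{theorem}

\begin{proof}
Condition on $U_i=u$ and write $\kappa=\kappa_u$. Write $b_0(x,m)=\langle m,b_0(x,\cdot)\rangle$. Player $i$ enters both systems only through the \emph{input}
\[
\iota^\beta=(p,q),\qquad p=p^0+\int_0^\cdot\beta\,dt,\qquad q=\xi_u+q^0.
\]
Indeed,
\begin{equation}\label{eq:input}
X_i=\kappa^np+q+\int_0^\cdot b_0(X_i,M_i)\,dt,\qquad Y=\kappa p+q+\int_0^\cdot\bar b_0(Y)\,dt.
\end{equation}
These equations, and those of the other players, can be solved pathwise for any c\`adl\`ag input. The control cost cancels in $P(\beta)$.

The supremum norm of $\iota^\beta$ is at most $R_0=C(1+(p^0)^*+(q^0)^*)$. This variable depends only on $(W_i,N_i)$ and has all moments. By the second equation in \eqref{eq:input}, the distance between two inputs with the same $(p^0,q^0)$ is at most $C$ times the distance between the corresponding paths $Y$. Let $\mathcal P$ be a function of the input that is $\Lambda R^C$-Lipschitz on the ball of radius $R$, for every $R\ge1$. Coupling optimally for fixed noise and applying Theorem~\ref{thm:transport}, we get
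\begin{equation}\label{eq:use}
|\EE\mathcal P(\iota^\beta)-\EE\mathcal P(\iota^\alpha)|\le C\Lambda\,\EE[R_0^C\,\sW_u(\alpha,\beta)]\le C\Lambda\gap_u(\beta)^{1/2},\qquad\beta\in\cA.
\end{equation}

\emph{Fully informed deviations.} For an input $\iota$, with $Y$ given by \eqref{eq:input}, define
\begin{align*}
D^1&=(\kappa^n-\kappa)p+\int_0^\cdot\bigl[\nabla\bar b_0(Y)D^1+\cN^{b_0}(Y)\bigr]dt,\\
\mathcal P^1(\iota)&=\int_0^T\bigl[\nabla\bar f_0(Y)D^1+\cN^{f_0}(Y)\bigr]dt+\nabla\bar g(Y_T)D_T^1+\cN^g(Y_T).
\end{align*}
By \eqref{eq:exp} with $\gamma=2$ and Gronwall's lemma, $D^\beta-D^1=O(\delta^2)$ when $\iota=\iota^\beta$. Hence $|P(\beta)-\EE\mathcal P^1(\iota^\beta)|\le C\delta^2$.

The path $Y$ is a Lipschitz function of $\iota$. The gradients above are bounded and Lipschitz, and the fields $\cN$ satisfy \eqref{eq:field} with $\gamma=2$. By Gronwall's lemma, $D^1$ and $\mathcal P^1$ are bounded by $\delta KR^C$ and $\delta KR^C$-Lipschitz on the ball of radius $R$. Here $K=C(\int_0^TK_t\,dt+K_T+|\kappa^n-\kappa|/\delta)$ depends only on the environment and has bounded moments. Apply \eqref{eq:use} with the environment fixed, and then average. This gives \eqref{eq:key} with $\gamma=2$, so $\ef_i\le C\delta^2$.

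\emph{Distributed deviations.} We may take $\gamma=s-1>1$. For a deterministic input $\iota$, let
\[
\mathcal P(\iota)=\EE\Bigl[\int_0^T\bigl(f_0(X_i,M_i)-\bar f_0(Y)\bigr)dt+g(X_i(T),M_i(T))-\bar g(Y_T)\Bigr].
\]
By independence, $P(\beta)=\EE\mathcal P(\iota^\beta)$. We show that $\mathcal P$ is $C\rho_\gamma R^C$-Lipschitz on the ball of radius $R\ge1$.

Take two deterministic inputs $\iota,\iota'$ in this ball, at distance $\mathsf r$. In the rest of the proof, $O(\rho)$ denotes a bound $C_kR^{C_k}\rho$ in every $L^k$, uniformly in time. As in Lemma~\ref{lem:strong}(a), \eqref{eq:avg} shows that all states are $O(1)$, that $X_i-X_i'=O(\mathsf r)$, and that for $j\ne i$,
\[
X_j-\hat X_j=O(1/n),\qquad X_j-X_j'=O(\mathsf r/n).
\]
The bounds \eqref{eq:field} and \eqref{eq:bias} do not involve the input. With $\varphi=1$ they give $\kappa^n-\kappa=O(\delta)$ and $\EE\kappa^n-\kappa=O(\rho_\gamma)$. From \eqref{eq:input}, \eqref{eq:field} and Gronwall's lemma, $D:=X_i-Y=O(\delta)$. These are the only bounds used in Lemma~\ref{lem:exp}, so \eqref{eq:exp} holds with the present meaning of $O$. Taking expectations in \eqref{eq:input} gives $\EE D=\int\nabla\bar b_0(Y)\,\EE D\,dt+O(\rho_\gamma)$. Hence $\EE D=O(\rho_\gamma)$, and likewise for $D'$.

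Identity \eqref{eq:identity} holds for the two inputs and $\Psi\in\{b_0,f_0,g\}$, with $\Xi=D-D'$ and $\Delta=Y-Y'$. Now $B$ and $\Delta$ are deterministic, and $|\Delta|\le C\mathsf r$. The bounds above give $\Gamma=O(\delta)$, $\EE\Gamma=O(\rho_\gamma)$ and $\mathcal R=O(\mathsf r/n)$. We have
\[
\Xi=(\kappa^n-\kappa)(p-p')+\int_0^\cdot\Box b_0\,dt,
\]
so $\Xi=O(\delta\mathsf r)$ by Gronwall's lemma. It follows that $\EE\Box\Psi=B\,\EE\Xi+O(\rho_\gamma\mathsf r)$. With $\Psi=b_0$, Gronwall's lemma gives $\EE\Xi=O(\rho_\gamma\mathsf r)$. With $\Psi=f_0,g$, we then get the required Lipschitz bound.

By \eqref{eq:gain} and \eqref{eq:use}, the gain is at most $-\mathcal G+C\rho_\gamma\mathcal G^{1/2}\le C\rho_\gamma^2$.
\end{proof}

\paragraph{Lipschitz graphons.} Partition $I$ into finitely many nondegenerate intervals, called blocks. The next statement covers the weights $\zeta_{ij}=G(i/n,j/n)$ and independent Bernoulli edges with these means.

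\begin{corollary}\label{cor:rates}
Let Assumption~\ref{ass:data} hold. Suppose that $G$ is Lipschitz on each product of blocks, and that $u\mapsto\xi_u\in L^k$ is Lipschitz on each block, for every $k$. Let $\xi_i^{(n)}=\xi_{i/n}(\vartheta_i)$. Let $\zeta$ have the independence property of Assumption~\ref{ass:net}, with
\[
\max_i\frac1n\sum_j\bigl|\EE\zeta_{ij}-G(i/n,j/n)\bigr|\le C/n.
\]
Let $U_i$ lie in the block of $i/n$, with $|U_i-i/n|\le2/n$.

(a) Suppose that $U_i$ is uniform on $((i-1)/n,i/n]$ whenever this cell lies in one block. Then $\max_i\epsilon_i$ and $\max_i\ef_i$ obey the rates in \eqref{table}, the last two rows under Assumption~\ref{ass:growth}.

(b) Let $s\ge2$. Suppose either Assumption~\ref{ass:growth}, or Assumption~\ref{ass:add} with $u\mapsto\xi_u$ constant on each block. Then, uniformly over all such labels, including deterministic ones,
\[
\max_i\epsilon_i\le Cn^{-(s-1)},\qquad\max_i\ef_i\le Cn^{-1}.
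\]
\end{corollary}

\begin{proof}
By the two theorems, it suffices to verify Assumption~\ref{ass:net} with $\tau_j=1/n$. The condition on the initial states is clear. For $\phi\in\mathcal T_k$, the function $\psi(v)=\langle\mu_{v,t},\phi\rangle$ is uniformly bounded on $I_0$. At a cost $C/n$, we may replace $\EE\zeta_{ij}$ with $G(i/n,j/n)$ and discard the cells that meet two blocks. On each remaining cell $I_j$, we have $|G(i/n,j/n)-G(U_i,v)|\le C/n$ for $v\in I_j$. It remains to show that $|\EE\psi(U_j)-n\int_{I_j}\psi|\le C/n$. In case (a), this difference is zero.

In case (b), we show that $\psi$ is Lipschitz on the intersection of $I_0$ with each block. Take $u,u'$ there and put $\theta=|u-u'|$. Repeat the proof of \eqref{eq:key} with $\gamma=2$, from Theorem~\ref{thm:general} or~\ref{thm:nonconcave}, with $Y^{u',\beta}$ in place of $X_i^\beta$, $m_{u'}$ in place of $M^\beta$, and $\Theta^\varphi=\langle m_{u'}-m_u,\varphi\rangle$. That proof uses only \eqref{eq:field} and its consequences, Lemmas~\ref{lem:strong}(c) and~\ref{lem:exp}. Since $G$ is Lipschitz, these hold with $\theta$ in place of $\delta$, and the terms $O(1/n)$ are absent. With $\mathcal G=\gap_u(\alpha_{u'})$, we get
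\[
0\le J^{u'}(\alpha_{u'})-J^{u'}(\alpha_u)\le-\mathcal G+C\theta\mathcal G^{1/2}+C\theta^2.
\]
Thus $\mathcal G\le C\theta^2$. Assumption~\ref{ass:growth} or Theorem~\ref{thm:transport} now gives $|\EE\phi(Y_t^{u,\alpha_{u'}})-\psi(u)|\le C\theta$. Finally, $|\EE\phi(Y_t^{u,\alpha_{u'}})-\psi(u')|\le C\theta$ by \eqref{eq:sde1}.
\end{proof}

\paragraph{Lower bounds.} In all the examples, $d=1$, $T=1$, $G\equiv1$, $\zeta\equiv1$, $A=[-1,1]$, $b=a$, $\sigma=\ell=0$ and $f=-a^2/2$. The initial states are i.i.d.\ and symmetric, with $2\le|\xi_j|\le3$. So no state ever changes sign, and $S_n=\frac1n\sum_j\operatorname{sgn}X_j(t)$ depends neither on $t$ nor on the controls. By the central limit theorem, the probability of $\mathcal E_n=\{1/2\le\sqrt n|S_n|\le2\}$ is bounded below for large $n$. The equilibrium is always $\alpha\equiv0$.

\begin{proposition}[Optimality]\label{prop:sharp}
For every $s\in[1,3]$, each exponent in \eqref{table} is attained by a game in the corresponding class. The orders $n^{-2}$ and $n^{-1}$ are also attained under Assumption~\ref{ass:add}, with $C^\infty$ data.
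\end{proposition}
\begin{proof}
Let $\xi_j=\pm2$. Take smooth functions $\varphi,\chi$ with bounded derivatives, such that $\varphi=\operatorname{sgn}$ outside $(-1,1)$ and $\chi(x)=x\mp2$ on $\pm[1,3]$. Let $g(x,m)=\Phi(\chi(x),\langle m,\varphi\rangle)$. A control $y$ that is constant in time gains
\[
\EE\bigl[\Phi(y,S_n)-\Phi(0,S_n)-y^2/2\bigr].
\]
In the graphon game, the second argument of $\Phi$ is $0$. So Assumption~\ref{ass:growth} holds whenever $\Phi(\cdot,0)=0$. A function that is positively homogeneous of degree $s$ and smooth away from the origin belongs to $\sC^s$.

First take $\Phi(y,h)=yh^2(y^2+h^2)^{(s-3)/2}$. By restricting to $\mathcal E_n$, we see that a deterministic $y\in(0,n^{-1/2}]$ gains at least $c_1yn^{-(s-1)/2}-y^2/2$. Choose $y=c_2\min(n^{-1/2},n^{-(s-1)/2})$ with $c_2$ small. The gain is at least of order $n^{-\max(s/2,s-1)}$. This settles the third row, and the first row for $s\le2$.

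Next take $\Phi(y,h)=yh(y^2+h^2)^{(s-2)/2}$, with $s\le2$. Put $y_n=n^{-1/(2(3-s))}\ge n^{-1/2}$. For $c_2\le1$, the fully informed control $c_2y_n\operatorname{sgn}S_n$ gains at least $(c_1c_2-c_2^2/2)y_n^2$. For $s=2$ the function $\Phi$ is a polynomial, so this settles the whole fourth row.

For $\Phi=y^2/2+yh^2$ and $\Phi=y^2/2+yh$, the control $0$ is optimal in the limit by Jensen's inequality. The deviations $1$ and $\operatorname{sgn}S_n$ gain $1/n$ and $\EE|S_n|$, respectively. This settles the remaining entries.

Finally, let $\xi_j$ be uniform on $[-3,-2]\cup[2,3]$, and let $g=x\langle m,\varphi\rangle^2$ or $g=x\langle m,\varphi\rangle$. Assumption~\ref{ass:add} holds with $L_1=0$. The deviations $1/n$ and $S_n$ gain $1/(2n^2)$ and $1/(2n)$, respectively.
\end{proof}

\begin{proposition}[Wasserstein--Lipschitz rewards]\label{prop:counter}
Let $\xi_j$ be uniform on $[-3,-2]\cup[2,3]$. There is a bounded reward $g$, Lipschitz in $x$ and in the $2$-Wasserstein distance $\cW_2$, for which the graphon equilibrium is unique and $\min_i\epsilon_i\ge cn^{-1/4}$ for infinitely many $n$, with $c>0$.
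\end{proposition}
\begin{proof}
Let $D(m)$ be the $\cW_2$ distance from $m$ to the set of laws that give mass $1/2$ to each of $[-4,-1]$ and $[1,4]$. Let $h_k=2^{-k^2}$. Let $\chi:\RR\to[0,1]$ be Lipschitz, equal to $1$ on $[1,8]$ and supported in $[1/2,9]$. Set
\[
g(x,m)=\sum_{k\ge2}h_k\,\chi\bigl(D(m)/h_k\bigr)\sin(2\pi x/h_k).
\]
The terms have disjoint supports in $D$, so $g$ is bounded and Lipschitz, and $|g|\le2D$. Every terminal law that can be reached in the graphon game has $D=0$. Hence $\alpha\equiv0$ is the unique equilibrium. Its payoff in the finite game is $0$, by the symmetry $x\mapsto-x$.

To balance the terminal empirical measure, a mass $|S_n|/2$ must move a distance between $2$ and $8$. Thus $2|S_n|\le D^2\le32|S_n|$ for all controls. Take $n=h_k^{-4}$. Let player $i$ use the constant control $y\in[0,h_k)$ for which $\sin(2\pi(\xi_i+y)/h_k)=1$.

The $k$th term of $g$ is then nonnegative, and it equals $h_k$ on $\mathcal E_n$. The later terms contribute at most $h_{k+1}$ in absolute value. The earlier ones contribute at most
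\[
2\EE[D;\,D\ge h_{k-1}/2]\le4\EE D^2/h_{k-1}\le128h_k^2/h_{k-1}.
\]
The control costs at most $h_k^2$. So the gain is at least $h_k(\PP(\mathcal E_n)-o(1))$, and $h_k=n^{-1/4}$.
\end{proof}

\begin{remark}
This game satisfies the hypotheses of \cite[Theorem 6.4(ii)]{ACS}, for every $\varkappa$. In particular, Assumptions 3.3(iii,iv) and 4.2 there hold because $\partial_af=-a$. So the rate $n^{-1/2}$ stated there cannot hold without a further assumption. The proof in \cite{ACS} bounds differences of payoffs by mean squared distances, whereas a Lipschitz condition gives only their square roots.
\end{remark}

\section{Conclusion}\label{sec:concl}

For rewards of the form \eqref{eq:coef} and the networks of Corollary~\ref{cor:rates}, table \eqref{table} gives the optimal worst-case accuracy of graphon equilibria. For $C^{2,1}$ data, the error is $O(n^{-2})$ against distributed deviations and $O(n^{-1})$ against fully informed ones, under either Assumption~\ref{ass:growth} or Assumption~\ref{ass:add} (with blockwise constant initial laws). In the second case the stability comes from the density of the initial state, not from concavity or from the noise.

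The proof of Theorem~\ref{thm:transport} uses both the quadratic control cost and the additive form of the noise. We do not know whether it extends to general strongly convex costs or to state-dependent volatility and jumps.

\begin{thebibliography}{99}\small
\bibitem{ACS} H. Amini, Z. Cao and A. Sulem. Stochastic graphon games with jumps and approximate Nash equilibria. arXiv:2304.04112. Numbering refers to the revised version with this title.
\bibitem{ACD} H. Amini, Z. Cao, G. Dayan{\i}kl{\i}, M. Lauri\`ere, K. Shao and A. Sulem. Extended graphon mean-field games in discrete time. arXiv:2609.04737.
\bibitem{App} D. Applebaum. \emph{L\'evy Processes and Stochastic Calculus}, 2nd ed. Cambridge University Press, 2009.
\bibitem{AL} M. Arnese and D. Lacker. Sharp propagation of chaos for mean field Langevin dynamics, control, and games. arXiv:2603.10988.
\bibitem{BCW} E. Bayraktar, S. Chakraborty and R. Wu. Graphon mean field systems. \emph{Ann. Appl. Probab.} 33, 2023.
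\bibitem{BCD} C. Benazzoli, L. Campi and L. Di Persio. $\varepsilon$-Nash equilibrium in stochastic differential games with mean-field interaction and controlled jumps. arXiv:1710.05734.
\bibitem{BS} J. F. Bonnans and A. Shapiro. \emph{Perturbation Analysis of Optimization Problems}. Springer, 2000.
\bibitem{BJM} F. Bouchut, F. James and S. Mancini. Uniqueness and weak stability for multi-dimensional transport equations with one-sided Lipschitz coefficient. \emph{Ann. Sc. Norm. Super. Pisa Cl. Sci.} 4, 2005.
\bibitem{CH} P. E. Caines and M. Huang. Graphon mean field games and their equations. \emph{SIAM J. Control Optim.} 59, 2021.
\bibitem{CS} P. Cannarsa and C. Sinestrari. \emph{Semiconcave Functions, Hamilton--Jacobi Equations, and Optimal Control}. Birkh\"auser, 2004.
\bibitem{CD} R. Carmona and F. Delarue. Probabilistic analysis of mean-field games. \emph{SIAM J. Control Optim.} 51, 2013.
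\bibitem{CST} J.-F. Chassagneux, L. Szpruch and A. Tse. Weak quantitative propagation of chaos via differential calculus on the space of measures. \emph{Ann. Appl. Probab.} 32, 2022.
\bibitem{Dj} M. F. Djete. Non-exchangeable mean field games with moderate interactions and common noise. arXiv:2605.14901.
\bibitem{DT} M. F. Djete and N. Touzi. On approximate Nash equilibria in mean field games. arXiv:2601.20910.
\bibitem{GM} P. J. Graber and A. R. M\'esz\'aros. Sobolev regularity for first order mean field games. \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 35, 2018.
\bibitem{HMC} M. Huang, R. P. Malham\'e and P. E. Caines. Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle. \emph{Commun. Inf. Syst.} 6, 2006.
\bibitem{HY} M. Huang and X. Yang. Linear quadratic mean field games: decentralized $O(1/N)$-Nash equilibria. \emph{J. Syst. Sci. Complex.} 34, 2021.
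\bibitem{KLY} V. N. Kolokoltsov, J. Li and W. Yang. Mean field games and nonlinear Markov processes. arXiv:1112.3744.
\bibitem{KTY} V. N. Kolokoltsov, M. Troeva and W. Yang. On the rate of convergence for the mean-field approximation of controlled diffusions with large number of players. \emph{Dyn. Games Appl.} 4, 2014.
\bibitem{LS} D. Lacker and A. Soret. A label-state formulation of stochastic graphon games and approximate equilibria on large networks. \emph{Math. Oper. Res.} 48, 2023.
\bibitem{LL} J.-M. Lasry and P.-L. Lions. Mean field games. \emph{Jpn. J. Math.} 2, 2007.
\bibitem{Lov} L. Lov\'asz. \emph{Large Networks and Graph Limits}. American Mathematical Society, 2012.
\bibitem{Sz} A.-S. Sznitman. Topics in propagation of chaos. Lecture Notes in Math. 1464, Springer, 1991.
\end{thebibliography}

\end{document}
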